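\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\TLP}{T_{\mathrm{LP}}}
\newcommand{\Tconf}{T_{\mathrm{conf}}}
\newcommand{\load}{\mathrm{load}}

\title{At the least feasible target, every implementation of the\\
Wang--Sitters scheme for graph balancing has ratio $11/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wang--Sitters scheme for graph balancing solves a linear program, assigns the
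big jobs whose share reaches a threshold $\beta=2/3$, and matches the other jobs
to slots. Shavit proved that its worst execution has ratio $11/6$, even with a
best matching, provided that an adversary supplies the fractional solution. He
left open whether a well-chosen solution, or a stronger relaxation, does better.
We show that neither does, for relaxations up to the configuration linear
program. There are instances on which \emph{every} execution at the least
feasible target has ratio arbitrarily close to $11/6$, and the configuration
program has the same least feasible target on them. Unless
$\mathrm P=\mathrm{NP}$, the constant also stays at $11/6$ for every
polynomial-time choice of a fractional solution at any target up to the optimum,
even when the optimum is given and the matching is chosen optimally. Minimizing
the makespan jointly over solutions and matchings is NP-hard to approximate
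within any factor below $11/6$. The same results hold for every
$\tfrac12<\beta<1$ with the constant
$\max\{\tfrac32+\tfrac\beta2,\ \tfrac52-\beta\}$. They hold for $\beta<\tfrac12$
with the constant $\tfrac32+(1-\beta)\lfloor1/\beta\rfloor$, provided that
$1/\beta$ is not an integer and a job eligible on two machines goes to the one
listed first.
\end{abstract}

\section{Introduction}

A lower bound for a rounding scheme can mean two things. It can say that the
scheme permits a bad run, which leaves room for a careful implementation to
avoid that run. Or it can say that the scheme permits nothing else. For the
scheme of Wang and Sitters \cite{WS16}, the known lower bounds of $11/6$ are of
the first kind. This paper proves one of the second kind.

The scheme has three steps. Step~1 returns a feasible solution $x$ of a linear
program at a target $T$. Step~2 assigns each job larger than $T/2$ to a machine
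on which its share is at least $\beta=2/3$, if there is one. Step~3 matches the
remaining jobs to the slots of Shmoys and Tardos \cite{ST93}. Shavit
\cite{Sha26a} showed that the supremum of $\ALG/\OPT$ over all executions is
$11/6$, and computed it for every other threshold. A second note \cite{Sha26b}
shows that $11/6$ survives when Step~3 is optimal and $x$ is required to be a
vertex.

In all of these bounds an adversary picks $x$. The instances have an optimal
schedule that is itself a feasible solution of the linear program, and the
scheme is optimal on them if Step~1 returns that solution. Three questions are
therefore left open in \cite{Sha26a}. Can a rule for choosing $x$ lower the
constant? Can a stronger relaxation, up to the configuration linear program,
lower it? How hard is it to optimize Steps~1 and~3 together? We answer all three.

\paragraph{Computational status.}
\emph{Graph balancing} is makespan minimization in which each job is allowed on
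at most two machines and has the same size on both. The best published
polynomial-time ratio we know of is the $7/4$ of Ebenlendr, Kr\v{c}\'al and Sgall
\cite{EKS14}. Jansen and Rohwedder \cite{JR19} bound the integrality gap of the
configuration program by $1.749$. Ratios below $3/2$ are NP-hard to achieve
\cite{AJMOZ11,EKS14}. Together with \cite{WS16}, this places the best
polynomial-time implementation of the scheme somewhere between $3/2$ and $11/6$.
Our results place it at $11/6$ when the target is at most the optimum, unless
$\mathrm P=\mathrm{NP}$. They concern the scheme, and they do not change the
bounds for the problem itself.

\paragraph{Contributions.}
Put $k(\beta)=\lceil1/\beta\rceil-1$ and
\[
 G(\beta)\ =\ \max\Bigl\{\tfrac32+\tfrac\beta2,\ \ \tfrac32+(1-\beta)\,k(\beta)\Bigr\}.
\]
Call $\beta\in(0,1)$ \emph{regular} if $1/\beta$ is not an integer. Every
threshold in Wang and Sitters' range $(\tfrac12,1)$ is regular, and
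$G(\tfrac23)=\tfrac{11}6$. At a regular threshold, $G(\beta)$ is the
worst-execution ratio found in \cite{Sha26a}. For $\beta\le\tfrac12$ a job can be
eligible on both of its machines in Step~2, and we send it to the one listed
first.
\begin{enumerate}
\item \textbf{The best execution has the same constant as the worst}
(Theorem~\ref{thm:every}). There are instances on which every feasible solution
at the least feasible target, followed by every valid matching, has ratio
arbitrarily close to $G(\beta)$ or above it. So at a regular threshold every
implementation run at that target has ratio exactly $G(\beta)$, whatever its
running time (Corollary~\ref{cor:exact}(a)).

\item \textbf{Strengthening the relaxation one machine at a time does not help.}
The configuration program is feasible at the same target on these instances.
The conclusion therefore covers every relaxation between the original one and
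the configuration program.

\item \textbf{Knowing the optimum does not help in polynomial time}
(Theorem~\ref{thm:hard}). At target $\OPT$ a perfect choice of $x$ exists. We
show that finding any $x$ at that target with a completion of ratio below
$G(\beta)-\varepsilon$ is NP-hard. The same reduction shows that the jointly
optimized scheme is NP-hard to approximate within $G(\beta)-\varepsilon$.
\end{enumerate}

\begin{center}
\begin{tabular}{lllll}
\hline
Target & Step~1 & Step~3 & Ratio at $\beta=\tfrac23$ & Source\\
\hline
least feasible & adversarial & adversarial & $11/6$ & \cite{Sha26a}\\
least feasible & adversarial vertex & best & $11/6$ & \cite{Sha26b}\\
least feasible & best & best & $11/6$ & here\\
$\le$ configuration value & best & best & $11/6$ & here\\
$\le\OPT$ & polynomial-time & best & $11/6$ if $\mathrm P\ne\mathrm{NP}$ & here\\
\hline
\end{tabular}
\end{center}

\paragraph{Method.}
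We first build \emph{traps} (Section~\ref{sec:traps}). A trap is an instance with
a mixture of schedules of makespan at most $1$, such that every fractional
solution with nearly the same machine loads as the mixture is rounded badly. We
then use jobs too small to disturb the slots to tie these loads to a
distribution over labels (Section~\ref{sec:reduction}). A distribution that is
spread over many labels can imitate the mixture, and so it springs a trap. A
solution that avoids every trap must therefore single out labels, and these
labels solve an instance of Label Cover. All results are proved by hand, and
none uses a computation.

\section{Preliminaries}\label{sec:prelim}

An instance $I$ lists its machines in a fixed order. Each job $j$ has a rational
size $p_j>0$ and one or two allowed machines. At target $T$, a job is \emph{big}
if $p_j>T/2$. The relaxation $P_T(I)$ of \cite{EKS14} is empty if some $p_j>T$.
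Otherwise it consists of the vectors $x\ge0$, supported on allowed pairs, with
\[
 \sum_i x_{ij}=1\quad\forall j,\qquad
 \load_i(x):=\sum_j p_jx_{ij}\le T\quad\forall i,\qquad
 \sum_{j\text{ big}}x_{ij}\le1\quad\forall i .
\]
We call $x_{ij}$ a \emph{share}. The \emph{mass} of a set of jobs on a machine is
the sum of their shares there. The least $T$ with $P_T(I)\ne\varnothing$ is
written $\TLP(I)$.

A \emph{configuration} of a machine is a set of jobs allowed on it, of total size
at most $T$. The configuration program asks for a distribution over
configurations for each machine, such that each job is covered with total
probability $1$. Write $\Tconf(I)$ for its least feasible target. The marginals
of a solution lie in $P_T(I)$, so $\TLP\le\Tconf\le\OPT$. These marginals also
satisfy every linear inequality in the shares of one machine that holds for all
its configurations (see \cite{VW14}). Hence a relaxation obtained by adding such
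inequalities is feasible at $\Tconf$. The set constraints of Schwartz and
Yeheskel \cite{SY21} are an example.

\paragraph{The steps.} Fix $\beta\in(0,1)$.
\begin{description}
\item[Step 1.] Choose a target $T$ and a point $x\in P_T(I)$.
\item[Step 2.] If a big job $j$ has $x_{ij}\ge\beta$ for some $i$, assign it to
the first such machine and delete its shares. We say that $j$ is \emph{seized}.
\item[Step 3.] On each machine, sort the remaining jobs by nonincreasing size,
breaking ties arbitrarily. Lay out their shares as consecutive half-open
intervals starting at $0$. If their mass is $M$, the machine has the
$\lceil M\rceil$ \emph{slots} $[0,1),[1,2),\dots$ Choose a \emph{valid matching}:
each remaining job gets a slot that its interval meets, and no slot is used
twice.
\end{description}
For $\beta>\tfrac12$ the order of the machines plays no role. A
\emph{completion} of $(T,x)$ is any schedule that Steps~2 and~3 can produce. An
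\emph{implementation} is a rule that makes the choices in Steps~1 and~3. Its
\emph{ratio} is the supremum of $\ALG/\OPT$ over all instances.

If $x$ is integral, then its only completion is $x$ itself. In particular, when
$\TLP=\OPT$, some execution at the least feasible target is optimal. An instance
that is bad for every such execution must therefore have $\TLP<\OPT$.

\paragraph{Two imported results.}
The first is the upper bound. Its value for $\beta>\tfrac12$ is due to
\cite{WS16}. The strict form and the range below one half are from
\cite[\S\S5--6]{Sha26a}.

\begin{proposition}[ceiling]\label{prop:ceiling}
If $\beta$ is regular and $x\in P_T(I)$, then every completion of $(T,x)$ has
makespan strictly less than $G(\beta)\,T$.
\end{proposition}

The second is needed only for Theorem~\ref{thm:hard} and its consequences. An
instance of \emph{Label Cover} consists of a bipartite multigraph $(U,V,E)$, a
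set $\Lambda$ of labels, and a map $\pi_e:\Lambda\to\Lambda$ for each edge. A
labelling $\lambda:U\cup V\to\Lambda$ satisfies $e=(u,v)$ if
$\pi_e(\lambda(u))=\lambda(v)$. The \emph{value} of the instance is the largest
fraction of edges that one labelling satisfies.

\begin{proposition}[\cite{AS98,ALMSS98,Raz98}]\label{prop:lc}
For every $\delta>0$ there is a finite set $\Lambda$ for which it is NP-hard to
distinguish Label Cover instances of value $1$ from those of value less than
$\delta$.
\end{proposition}

\section{Choosing the fractional solution does not lower the constant}\label{sec:main}

Both theorems are proved at the end of Section~\ref{sec:reduction}. They hold at
every threshold, regular or not.

\begin{theorem}[every execution]\label{thm:every}
For every $\beta\in(0,1)$ and $\varepsilon>0$ there are $\gamma>0$ and an
instance $I$ with
\[
 \TLP(I)=\Tconf(I)=1,\qquad \OPT(I)\le1+\varepsilon,
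\]
such that for every $T\in[1,1+\gamma]$ and every $x\in P_T(I)$, every completion
of $(T,x)$ has makespan at least $G(\beta)-\varepsilon$.
\end{theorem}

\begin{theorem}[hardness]\label{thm:hard}
For every $\beta\in(0,1)$ and $\varepsilon>0$ there is $\gamma>0$ with the
following two properties.
\begin{enumerate}
\item[(i)] Among instances with $\TLP=\Tconf=1$ and $\OPT\le1+\varepsilon$, it is
NP-hard to distinguish those with $\OPT=1$ from those on which every completion
of every feasible $(T,x)$ with $T\le1+\gamma$ has makespan at least
$G(\beta)-\varepsilon$.
\item[(ii)] Suppose that a deterministic polynomial-time algorithm, given any
instance with $\OPT=1$, returns $T\le1+\gamma$ and $x\in P_T(I)$ such that some
completion has makespan less than $G(\beta)-\varepsilon$. Then
$\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

The algorithm in (ii) does not have to find the completion. The allowance
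$\gamma$ shows that neither theorem depends on locating the target exactly.

\begin{corollary}[the constant of an implementation]\label{cor:exact}
Let $\beta$ be regular.
\begin{enumerate}
\item[(a)] Every implementation that always uses a target $T\le\Tconf$ has ratio
exactly $G(\beta)$, and attains it on no instance.
\item[(b)] If $\mathrm P\ne\mathrm{NP}$, the same holds for every implementation
that always uses a target $T\le\OPT$ and whose Step~1 runs in deterministic
polynomial time. Step~1 may be given $\OPT$, and Step~3 may take unlimited time.
\item[(c)] For every $\varepsilon>0$, the least makespan over all executions at
$\TLP$ is NP-hard to approximate within a factor smaller than
$G(\beta)-\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) and (b) we have $T\le\OPT$, so Proposition~\ref{prop:ceiling} gives
$\ALG<G(\beta)\OPT$ on every instance. On the instance of
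Theorem~\ref{thm:every}, the implementation in (a) must use $T=1$. Its ratio
there is at least $(G(\beta)-\varepsilon)/(1+\varepsilon)$, which tends to
$G(\beta)$ as $\varepsilon\to0$. For (b), Theorem~\ref{thm:hard}(ii) gives, for
each $\varepsilon$, an instance with $\OPT=1$ on which
$\ALG\ge G(\beta)-\varepsilon$. For (c), apply Theorem~\ref{thm:hard}(i). In its
first case an optimal schedule lies in $P_1(I)$, so the least makespan is $1$. In
its second case the least makespan is at least $G(\beta)-\varepsilon$.
\end{proof}

Some restriction of this kind is necessary. An implementation with target $\OPT$
and unlimited time can return an optimal schedule in Step~1.

\section{Traps: machine loads that force a bad completion}\label{sec:traps}

A \emph{mixture} for an instance $F$ is a probability distribution $\mu$ on a
finite set $\Omega$ of schedules of $F$, each of makespan at most $1$. Let $x^*$
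be its mean, and let $c_i=\load_i(x^*)$. A pair $(T,x)$ is
\emph{$\theta$-close} to the mixture if
\[
 1\le T\le1+\theta,\qquad x\in P_T(F),\qquad
 \load_i(x)\le c_i+\theta\quad\text{for every machine } i .
\]

\begin{definition}
A \emph{trap of height $H$} is an instance $F$ with a mixture and a rational
number $\theta\in(0,1)$, such that every completion of every $\theta$-close pair
has makespan at least $H$.
\end{definition}

Closeness restricts only the loads. The individual shares, and with them the
number of slots on each machine, have to be deduced from the loads.

\subsection*{From loads to shares}

A \emph{bundle} is the set of all jobs allowed on a given pair of machines. In
our traps every job has two machines, and the jobs of a bundle have equal sizes.
The nonempty bundles are the edges of a graph on the machines. A mixture is
\emph{rigid} if every $x\in P_1(F)$ with the same loads as $x^*$ gives each
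bundle the same mass on each machine as $x^*$ does.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(i)] Suppose that $x$ has the same loads as $x^*$, and that the bundles on
which their masses may differ form a forest. Then their masses agree on all
bundles.
\item[(ii)] Suppose that the mixture is rigid, and let $\xi>0$. For all small
enough $\theta$, every $\theta$-close pair has the same big jobs as at target
$1$, and all its bundle masses are within $\xi$ of those of $x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the masses differ somewhere, the bundles on which they differ form a
nonempty forest. At a leaf of this forest exactly one bundle has a different
mass, so the loads differ there.

(ii) For small $\theta$, no size lies in $(\tfrac12,\tfrac{1+\theta}2]$, so the
big jobs are unchanged. Suppose that the claim about masses fails along a
sequence $\theta\to0$. By compactness there is a limit point $x\in P_1(F)$ with
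$\load_i(x)\le c_i$ for all $i$, and with a bundle mass that differs from that of
$x^*$. The loads of both $x$ and $x^*$ sum to the total size of the jobs. So all
their loads are equal, which contradicts rigidity.
\end{proof}

\subsection*{Two parts used in both traps}

We describe a mixture by drawing $\omega$ uniformly from $[0,1)$. For each job we
name one of its machines and an interval of values of $\omega$ for which it runs
there. For other values it runs on its other machine. Fix an integer $g\ge4$.

A \emph{heap} of size $s\le1$ at a machine $B$ consists of $g$ jobs of size
$s/g$. Each is allowed on $B$ and on one new machine $D$, which has no other
jobs. All of them run on $B$ during a common interval, whose length we call $w$.

A \emph{press} is attached to $g$ jobs $j_1,\dots,j_g$, where $j_r$ runs on a
machine $B_r$ during an interval of length at least $2/g$. The other machine of
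$j_r$ is a new machine $C_r$. There is one more new machine $Q$, and for each $r$
a \emph{filler} of size $1/g$ allowed on $\{C_r,Q\}$. The filler runs on $C_r$
during a subinterval, of length $3/(2g)$, of the interval in which $j_r$ is on
$B_r$. Thus $C_r$ never holds both of its jobs, and $Q$ has load at most $1$.

\begin{lemma}\label{lem:parts}
Let $T\ge1$, and let the bundle masses of $x\in P_T(F)$ be within
$\xi\le1/(4g^2)$ of those of $x^*$. Then the following hold in every completion.
\begin{enumerate}
\item[(i)] A heap contributes at least $s(w-2/g)$ to the load of $B$.
\item[(ii)] If no job of a press is seized, then some $j_r$ is on $B_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Heap jobs and fillers are not big, so they are placed in Step~3.

(i) The mass on $D$ is at most $g(1-w)+\xi$. So $D$ has at most $g(1-w)+2$ slots,
and at least $gw-2$ jobs of the heap go to $B$.

(ii) The mass on $Q$ is at most $g-\tfrac32+g\xi<g-1$. So $Q$ has at most $g-1$
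slots, and some filler goes to its machine $C_r$. The mass on $C_r$ is at most
$1-\tfrac2g+\tfrac3{2g}+2\xi<1$. The filler therefore takes the only slot of
$C_r$, and $j_r$ goes to $B_r$.
\end{proof}

\subsection*{The two branches of $G$}

\begin{proposition}[seized big jobs]\label{prop:seized}
For every $\beta\in(0,1)$ and $\varepsilon>0$ there is a trap of height
$\tfrac32+(1-\beta)k(\beta)-\varepsilon$.
\end{proposition}

\begin{proof}
Write $k=k(\beta)$, so that $k\beta<1$. Choose $b$ with $\beta<b<1/k$, and then
$g\ge4$ with $kb+2/g<1$. The machines listed first are the \emph{collectors}
$B_1,\dots,B_g$. Collector $B_r$ has the following jobs.
\begin{itemize}
\item There are $k$ jobs of size $1$, each shared with a new machine of its own.
The $t$th runs on $B_r$ when $(t-1)b\le\omega<tb$.
\item A job $h_r$ of size $\tfrac12$ runs on $B_r$ when $kb\le\omega<kb+2/g$.
\item A heap of size $1$ runs on $B_r$ when $\omega\ge kb+2/g$.
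\end{itemize}
Attach a press to $h_1,\dots,h_g$. Every schedule of this mixture has makespan at
most $1$. The bundles form a tree, so the mixture is rigid by
Lemma~\ref{lem:rigid}(i). Take $\xi<\min\{b-\beta,\,1/(4g^2)\}$, and take
$\theta$ from Lemma~\ref{lem:rigid}(ii).

Consider a completion of a $\theta$-close pair. Each job of size $1$ has share
greater than $\beta$ on its collector, so it is seized there. The jobs $h_r$ are
not big, so the press puts one of them on its collector. With its heap, that
collector has load at least
\[
 k+\tfrac12+\Bigl(1-kb-\tfrac2g\Bigr)-\tfrac2g
 \ =\ \tfrac32+(1-b)k-\tfrac4g .
\]
Take $b$ close to $\beta$ and $g$ large.
\end{proof}

The other branch needs more care. Here the big job is not seized, so the matching
decides where it goes. A press can force a big job onto some collector, and
another can force a job of size $\tfrac12$ onto some collector, but the two
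collectors need not coincide. We therefore join the collectors in rows. A
matching that avoids a collision has to pass the big job along a whole row, and
it then meets that row's press.

\begin{proposition}[big jobs left to the matching]\label{prop:unseized}
For every $\beta\in(\tfrac12,1)$ and $\varepsilon>0$ there is a trap of height
$\tfrac32+\tfrac\beta2-\varepsilon$.
\end{proposition}

\begin{proof}
Choose $a$ with $1-\beta<a<\tfrac12$. Then choose $g$ with $2/g\le a$ and
$a+1/g<\tfrac12$. Put $a_t=a+(t-1)/g^2$ for $1\le t\le g$. Both $a_t$ and $1-a_t$
lie strictly between $1-\beta$ and $\beta$.

\emph{The collectors.} There are $g^2$ collectors $B_{r,t}$, with
$1\le r,t\le g$. We call $r$ the row. The jobs of $B_{r,t}$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Job & Size & Runs on $B_{r,t}$ when\\
\hline
$q_{r,t}$ & $1$ & $\omega<a_t$\\
$h'_{r,t}$ (only for $t<g$) & $1/2$ & $\omega\ge a_t$\\
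a heap & $1/2$ & $a_t\le\omega<1-2/g$\\
$h_{r,t}$ & $1/2$ & $\omega\ge1-2/g$\\
\hline
\end{tabular}
\end{center}
Attach one press to $q_{1,1},\dots,q_{g,1}$. For each row $r$, attach a press to
$h_{r,1},\dots,h_{r,g}$.

\emph{The links.} For each $r$ and each $t<g$, add machines $X,Y,Z$, a job $y$ of
size $1$, and a job $z$ of size $\tfrac34$. They form the path
\[
 B_{r,t}\ \overset{h'_{r,t}}{\longleftrightarrow}\ X
 \ \overset{y}{\longleftrightarrow}\ Y
 \ \overset{z}{\longleftrightarrow}\ Z
 \ \overset{q_{r,t+1}}{\longleftrightarrow}\ B_{r,t+1}.
\]
When $\omega<a_{t+1}$, the jobs $y$, $z$ and $q_{r,t+1}$ run on their right-hand
machines. Otherwise they run on their left-hand machines. So $Y$ and $Z$ always
hold exactly one job each. Machine $X$ holds $h'_{r,t}$ when $\omega<a_t$, holds
$y$ when $\omega\ge a_{t+1}$, and is empty in between. Every schedule of the
mixture has makespan at most $1$.

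\emph{Rigidity.} Let $x\in P_1(F)$ have the same loads as $x^*$, and fix a link.
Let $d_y,d_z,d_q$ be the entries of $x-x^*$ for $y,z,q_{r,t+1}$ on their
right-hand machines. The loads of $Y$ and $Z$ give
\[
 d_y=\tfrac34d_z=d_q .
\]
All three jobs are big, and $x^*$ has big mass exactly $1$ on both $Y$ and $Z$.
The big-job constraints of these two machines therefore give
\[
 d_y\le d_z\le d_q .
\]
Hence $d_y=d_z=d_q=0$. After these three jobs are removed from every link, the
remaining bundles form a forest. Indeed, each machine $X$ and each heap machine
is a leaf, the press of a row joins its collectors in a tree, and the first press
joins these trees. Lemma~\ref{lem:rigid}(i) now gives rigidity. Take
$\xi<\min\{a-(1-\beta),\,1/(4g^2)\}$, and take $\theta$ from
Lemma~\ref{lem:rigid}(ii).

\emph{The collision.} Consider a completion of a $\theta$-close pair. Both shares
of every big job are less than $\beta$, so nothing is seized. Each machine $X$
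has mass at most $1-1/g^2+2\xi<1$. Each machine $Y$ or $Z$ has mass at most $1$,
by its big-job constraint. So every machine inside a link receives at most one
job.

The first press gives a row $r$ in which $q_{r,1}$ is on $B_{r,1}$. We claim that
some collector $B_{r,t}$ of this row receives both $q_{r,t}$ and one of
$h_{r,t},h'_{r,t}$. Suppose not. If $t<g$ and $q_{r,t}$ is on $B_{r,t}$, then
$h'_{r,t}$ is on $X$. This puts $y$ on $Y$, then $z$ on $Z$, and then $q_{r,t+1}$
on $B_{r,t+1}$. By induction every collector of the row holds its job of size
$1$. But the row's press puts some $h_{r,t}$ on $B_{r,t}$, a contradiction.

With its heap, the collector of the claim has load at least
\[
 1+\tfrac12+\tfrac12\Bigl(1-a_t-\tfrac2g-\tfrac2g\Bigr)
 \ \ge\ \tfrac32+\tfrac{1-a}2-\tfrac5{2g}.
\]
Take $a$ close to $1-\beta$ and $g$ large.
\end{proof}

For $\beta\le\tfrac12$, the second term in $G(\beta)$ is at least $2$ and is the
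larger one. So the two propositions together give a trap of height
$G(\beta)-\varepsilon$ at every threshold.

\section{Avoiding every trap solves Label Cover}\label{sec:reduction}

Fix $\beta$ and $\varepsilon$. Fix a trap $(F,\Omega,\mu,\theta)$ of height
$G(\beta)-\varepsilon$, and put
\[
 \rho=\frac{\theta}{4|\Omega|}.
\]
Note that $\rho$ does not depend on any set of labels. Now take a Label Cover
instance with $N=|\Lambda|$ labels. Choose the reciprocal $\kappa$ of an integer
so that $\kappa\le\min\{\varepsilon,1/(4N)\}$, and so that every size in $F$ is a
multiple of $\kappa$ and greater than $\kappa$. Put
\[
 \tau=\frac{\rho}{6N},\qquad \gamma=\kappa\tau .
\]
We build an instance $I$ from three kinds of parts.

\paragraph{Rings.}
For each vertex $v\in U\cup V$ and label $\ell$, the \emph{ring} $(v,\ell)$ is a
cycle of machines $i_1,i'_1,\dots,i_m,i'_m$, with indices modulo $m$. A
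\emph{long} job of size $1$ joins $i_t$ to $i'_t$. A \emph{short} job of size
$1-\kappa$ joins $i'_t$ to $i_{t+1}$.

A \emph{tap} is a job of size $\kappa$ allowed on one ring machine and on one
machine outside all rings. It is \emph{positive} if its ring machine is some
$i_t$, and \emph{negative} if it is some $i'_t$. Each ring machine has at most
one tap. We take $m\ge2$ just large enough to supply the taps required below.

\paragraph{Checks.}
A \emph{check} is a machine with one job allowed nowhere else, and with some
taps. There are three types.
\begin{enumerate}
\item[(C1)] For each vertex $v$: a job of size $1-\kappa$, and one positive tap
from each ring $(v,\ell)$.
\item[(C2)] For each vertex $v$: a job of size $1-(N-1)\kappa$, and one negative
tap from each ring $(v,\ell)$.
\item[(C3)] For each edge $e=(u,v)$ and label $\ell$: a job of size $1-\kappa$, a
positive tap from $(u,\ell)$, and a negative tap from $(v,\pi_e(\ell))$.
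\end{enumerate}

\paragraph{Copies of the trap.}
For each $u\in U$ and each map $\varphi:\Lambda\to\Omega$, add a copy
$F_{u,\varphi}$ of $F$, with its machines in their original order. For a machine
$i$ of $F$ and a schedule $\sigma\in\Omega$, let
\[
 s_i(\sigma)=1-\load_i(\sigma)\in[0,1]
\]
be the unused capacity, which is a multiple of $\kappa$. For each label $\ell$,
give machine $i$ of the copy $s_i(\varphi(\ell))/\kappa$ positive taps from the
ring $(u,\ell)$.

For fixed $\beta$, $\varepsilon$ and $N$, the instance $I$ can be built in
polynomial time.

\begin{lemma}[the targets and the optimum]\label{lem:complete}
We have $\TLP(I)=\Tconf(I)=1$ and $\OPT(I)\le1+\kappa$. If the Label Cover
instance has value $1$, then $\OPT(I)=1$.
\end{lemma}

\begin{proof}
A long job has size $1$, so all three quantities are at least $1$.

Every labelling $\lambda$ gives a schedule. Call the ring $(v,\ell)$ \emph{on} if
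$\lambda(v)=\ell$, and \emph{off} otherwise. In a ring that is on, each $i_t$
takes its long job and each $i'_t$ takes its short job. In a ring that is off,
the roles are reversed. A tap stays in the ring if its ring machine holds a short
job, and goes outside otherwise. So ring machines have load at most $1$. A
positive tap is outside exactly when its ring is on, and a negative tap exactly
when its ring is off.

Schedule the copy $F_{u,\varphi}$ by $\varphi(\lambda(u))$. Its taps then fill
each of its machines to exactly $1$. Checks (C1) and (C2) have load exactly $1$.
A check (C3) has load at most $1+\kappa$. It exceeds $1$ only if
$\lambda(u)=\ell$ and $\lambda(v)\ne\pi_e(\ell)$, in which case $e$ is violated.
This proves both claims about $\OPT$.

For the configuration program at target $1$, give each machine other than a check
(C3) its set of jobs under a uniformly random labelling. Give each check (C3) its
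own job together with its positive tap with probability $1/N$, and together with
its negative tap otherwise. All these sets have size at most $1$. Every job is
covered with the same probabilities as under the random labelling, so it is
covered with total probability $1$. Hence $\TLP\le\Tconf\le1$.
\end{proof}

For the next three lemmas, fix $T\in[1,1+\gamma]$ and $x\in P_T(I)$.

\begin{lemma}[rings carry weights]\label{lem:weights}
Let $\alpha_{v,\ell}$ be the share of its long job on machine $i_1$ of the ring
$(v,\ell)$. Then the following hold.
\begin{enumerate}
\item[(i)] Every positive tap of the ring has share at least
$\alpha_{v,\ell}-\tau$ outside. Every negative tap has share at least
$1-\alpha_{v,\ell}-\tau$ outside.
\item[(ii)] For every vertex $v$, we have
$1-\rho\le\sum_\ell\alpha_{v,\ell}\le2$.
\item[(iii)] For every edge $e=(u,v)$ and label $\ell$, we have
$\alpha_{v,\pi_e(\ell)}\ge\alpha_{u,\ell}-\rho/2$.
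\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\alpha=\alpha_{v,\ell}$. The $2m$ long and short jobs of the ring are
big, since $1-\kappa\ge\tfrac34>T/2$. They lie on $2m$ machines, and each machine
has big mass at most $1$. So each has big mass exactly $1$. Following the cycle,
every $i_t$ has share $\alpha$ of its long job and share $1-\alpha$ of its short
job. On every $i'_t$ the two shares are exchanged.

These jobs load $i_t$ to $1-\kappa(1-\alpha)$ and load $i'_t$ to
$1-\kappa\alpha$. Since $T\le1+\kappa\tau$, a tap has share at most
$1-\alpha+\tau$ on $i_t$, and at most $\alpha+\tau$ on $i'_t$.

(ii) By (i), the load constraints of (C1) and (C2), divided by $\kappa$, give
\[
 \sum_\ell(\alpha_{v,\ell}-\tau)\le1+\tau,\qquad
 \sum_\ell(1-\alpha_{v,\ell}-\tau)\le N-1+\tau .
\]
So $\sum_\ell\alpha_{v,\ell}$ is within $(N+1)\tau\le\rho/3$ of $1$.

(iii) In the same way, (C3) gives
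$(\alpha_{u,\ell}-\tau)+(1-\alpha_{v,\pi_e(\ell)}-\tau)\le1+\tau$. Finally,
$3\tau\le\rho/2$.
\end{proof}

Call $u\in U$ \emph{decided} if $\alpha_{u,\ell}\ge\rho$ for some label $\ell$.

\begin{lemma}[an undecided vertex springs a trap]\label{lem:spring}
If some $u\in U$ is undecided, then every completion of $(T,x)$ has makespan at
least $G(\beta)-\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Choosing the copy.} Partition $[0,1)$ into half-open intervals $J_\sigma$
of lengths $\mu(\sigma)$. Separately, lay out half-open intervals of lengths
$\alpha_{u,\ell}$ consecutively from $0$. Let $\varphi(\ell)$ be the schedule
$\sigma$ such that $J_\sigma$ contains the left endpoint of the interval of
$\ell$. If that endpoint is at least $1$, choose $\varphi(\ell)$ arbitrarily.

The intervals of the labels have length less than $\rho$, and together they cover
$[0,1-\rho)$. So the labels sent to $\sigma$ cover all of $J_\sigma$, apart from
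an initial piece and a final piece of length at most $\rho$ each. Hence
\[
 \sum_{\ell:\ \varphi(\ell)=\sigma}\alpha_{u,\ell}\ \ge\ \mu(\sigma)-2\rho
 \qquad\text{for every }\sigma\in\Omega .
\]

\emph{Its loads.} By Lemma~\ref{lem:weights}(i), the taps on machine $i$ of
$F_{u,\varphi}$ contribute fractional load at least
\[
 \sum_\ell s_i(\varphi(\ell))\,(\alpha_{u,\ell}-\tau)
 \ \ge\ \sum_\sigma s_i(\sigma)\mu(\sigma)-2\rho|\Omega|-N\tau
 \ =\ 1-c_i-\tfrac\theta2-N\tau .
\]
Let $x'$ be the restriction of $x$ to the jobs of the copy, without its taps.
Then
\[
 \load_i(x')\ \le\ c_i+\tfrac\theta2+N\tau+\gamma\ \le\ c_i+\theta,
\]
because $N\tau+\gamma\le(N+1)\tau\le\rho/3$. Also $\gamma\le\theta$, and
$x'\in P_T(F)$. So $(T,x')$ is $\theta$-close.

\emph{Its completions.} Step~2 treats the jobs of the copy in $I$ exactly as it
does in $F$. Taps are strictly smaller than all these jobs, so Step~3 sorts them
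last. Thus the jobs of the copy have the same intervals, and meet the same slots,
with or without the taps. Every completion of $(T,x)$ therefore restricts to a
completion of $(T,x')$, and the latter has makespan at least
$G(\beta)-\varepsilon$.
\end{proof}

\begin{lemma}[decided vertices give a labelling]\label{lem:decode}
If every $u\in U$ is decided, then the Label Cover instance has value at least
$\rho/4$.
\end{lemma}

\begin{proof}
Give each $u\in U$ a label $\lambda(u)$ of weight at least $\rho$. For $v\in V$,
let $S_v=\{\ell:\alpha_{v,\ell}\ge\rho/2\}$. By Lemma~\ref{lem:weights}(ii),
$|S_v|\le4/\rho$. By Lemma~\ref{lem:weights}(iii), $\pi_e(\lambda(u))\in S_v$ for
every edge $e=(u,v)$. Choose $\lambda(v)$ uniformly from $S_v$, or arbitrarily if
$v$ is isolated. Each edge is then satisfied with probability at least $\rho/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
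Take $N>4/\rho$ and $\Lambda=\mathbb Z/N\mathbb Z$. Let $U$ and $V$ have one
vertex each. Join them by $N$ edges, carrying the maps $\ell\mapsto\ell+t$ for
$t\in\Lambda$. Every labelling satisfies exactly one edge, so the value is
$1/N<\rho/4$. Lemma~\ref{lem:complete} gives the targets and the bound on the
optimum. By Lemma~\ref{lem:decode}, the vertex of $U$ is undecided for every
feasible $(T,x)$ with $T\le1+\gamma$. Lemma~\ref{lem:spring} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Proposition~\ref{prop:lc} with $\delta=\rho/4$. This fixes $N$, and then
$\kappa$ and $\gamma$.

(i) If the value is $1$, then $\OPT=1$ by Lemma~\ref{lem:complete}. If the value
is less than $\rho/4$, then Lemma~\ref{lem:decode} shows that every feasible
$(T,x)$ with $T\le1+\gamma$ has an undecided vertex. Now apply
Lemma~\ref{lem:spring}.

(ii) Run the algorithm on $I$, stopping it at its polynomial time bound. Accept
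if it returns $T\le1+\gamma$ and $x\in P_T(I)$ with every vertex of $U$ decided.
This test takes polynomial time. If the value is $1$, then $\OPT=1$, so the
output has a completion of makespan less than $G(\beta)-\varepsilon$. By
Lemma~\ref{lem:spring}, we accept. If the value is less than $\rho/4$, then no
output passes the test, by Lemma~\ref{lem:decode}. So the gap problem of
Proposition~\ref{prop:lc} is solvable in polynomial time.
\end{proof}

\begin{remark}[other conventions in Step~2]\label{rem:conventions}
In both traps, every share of a big job is bounded away from $\beta$ on the
machine that determines the job's treatment. So Theorems~\ref{thm:every}
and~\ref{thm:hard} also hold for the strict test $x_{ij}>\beta$ used in
\cite{SY21}.

For $\beta\le\tfrac12$ one could also let Step~2 choose optimally between two
eligible machines. The theorems then hold with $\tfrac32+\beta$ in place of
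$G(\beta)$. To see this, run the proof of Proposition~\ref{prop:seized} with
$k=1$, with $b$ slightly above $1-\beta$, and with $\xi<b-(1-\beta)$. Only the
collector is then eligible, and the height tends to $\tfrac32+\beta$. We do not
know the exact constant of this variant for $\beta<\tfrac12$.
\end{remark}

\section{Relation to earlier work}\label{sec:earlier}

The loads that our traps force are the known ones. They come from the two cases
in the analysis of \cite{WS16}. Schwartz and Yeheskel \cite[Lemma~12]{SY21}
realize both cases against the target, using a bad matching. Shavit \cite{Sha26a}
realizes them against the optimum, using a bad solution and a bad matching. The
collector of Proposition~\ref{prop:seized}, with its unit jobs and its job of
size $\tfrac12$, follows his nested family.

The press is a version of the crammer-and-sink count in
\cite[Lemma~2 and Theorem~6]{Sha26b}, which forces a job onto a machine because
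one slot is missing elsewhere. That count is made at one supplied solution with
integer masses, and \cite{Sha26b} shows on a related instance that a small
perturbation can create the missing slot. We need the count to hold for all
solutions with nearly the right loads, and we need it at a mixture of schedules.
The largest forced load reported in \cite{Sha26b} with Step~2 inactive is $16/9$.
The linked rows of Proposition~\ref{prop:unseized} raise this to a limit of
$11/6$ at $\beta=2/3$, and they supply the branch $\tfrac32+\tfrac\beta2$.

Choosing the best matching for a supplied $x$ was shown to be NP-hard in
\cite{Sha26b}. As that note points out, this does not settle the problem in which
$x$ is chosen too. Corollary~\ref{cor:exact}(c) settles that problem, and
Theorem~\ref{thm:hard}(ii) shows that the choice of $x$ is already hard on its
own.

The outer form of the reduction is standard for promise constraint satisfaction:
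attach one test to every map on the labels, and decode a short list of labels at
each vertex (see \cite{BBKO21}). Brakensiek and Guruswami \cite{BG19} study the
related task of solving a linear program with a promised $0/1$ solution while
keeping all coordinates in a prescribed subset of $[0,1]$. The rings rest on the
familiar fact that a cycle of big jobs has only two admissible orientations (see
\cite[\S2]{HO16}). What is added here is the pair of traps, and the taps that
control a trap's loads without changing its slots.

\section{Summary of results}\label{sec:summary}

\paragraph{Proved.}
At a regular threshold, the function $G(\beta)$ of \cite{Sha26a} is the ratio of
every implementation that uses a target of at most $\Tconf$
(Corollary~\ref{cor:exact}(a)). This includes the best execution at the least
feasible target, under any strengthening by inequalities on single machines.
Unless $\mathrm P=\mathrm{NP}$, it is also the ratio of every implementation with
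a deterministic polynomial-time Step~1 and a target of at most $\OPT$
(Corollary~\ref{cor:exact}(b)). The lower bounds hold at all thresholds, and
$G(\beta)>\tfrac{11}6$ for $\beta\ne\tfrac23$. So within these two classes,
$\tfrac23$ remains the only threshold that achieves $\tfrac{11}6$. For
$\beta\le\tfrac12$, these statements use the first-listed rule in Step~2.

\paragraph{Open.}
At $\beta=1/n$ with $n\ge2$, our lower bound is $n-\tfrac12+\tfrac1n$, while the
ceiling of \cite{Sha26a} is $n+\tfrac12$. The variant of
Remark~\ref{rem:conventions} is not determined below one half. Our allowance
$\gamma$ is very small and depends on $\varepsilon$, and we do not know what
Step~1 can achieve with a target well above the optimum. Finally, the results say
nothing about schemes that seize small jobs or alter the shares before building
the slots.

\appendix

\section{Restatement checks}

\subsection*{Theorem~\ref{thm:every}}
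The instance is fixed before $T$, $x$, the order of equal sizes and the matching
are chosen. The copy that is overloaded depends on $x$, which is why the instance
contains a copy for every map $\varphi$. The bound holds for each execution
separately, so it also covers randomized implementations. The proof uses neither
Proposition~\ref{prop:lc} nor a complexity assumption.

\subsection*{Theorem~\ref{thm:hard}}
The constants are chosen in the order: trap, $\rho$, $N$, $\kappa$, $\tau$,
$\gamma$. None depends on the size of the Label Cover instance. The error
estimates involve a single ring, check or copy, so they do not accumulate over
the instance. Part~(ii) reads only the ring shares of $x$ after checking
feasibility, and it never computes a matching.

\subsection*{Corollary~\ref{cor:exact}}
Regularity of $\beta$ is used only for the upper bound,
Proposition~\ref{prop:ceiling}. The hypothesis $T\le\OPT$ turns that bound into
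one against the optimum. In part~(a) it follows from $T\le\Tconf$.

\end{document}
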